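# A Complexity Dichotomy for Inverse Median Location Problems with Variable Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given weighted customers and a supplier in $\mathbb R^d$, the inverse 1-median problem with variable coordinates asks for a cheapest way to move the customers, within given bounds, so that the supplier becomes a 1-median. Baroughi Bonab, Burkard and Alizadeh solved the unit weight case in polynomial time for the rectilinear, the squared Euclidean and the planar Chebyshev distance. We determine how far these results extend.

Fix $d$ and a distance $\rho(P-Q)$, where $\rho$ is convex, even, semialgebraic, zero at the origin and positive elsewhere. Let costs and bounds be given coordinatewise, and let all numbers be encoded in binary. If $\rho$ is the sum of a quadratic form in some coordinates and a polyhedral function of the others, the unit weight problem is polynomially solvable. For every other $\rho$ it is $\mathcal{NP}$-hard. With arbitrary weights the problem is $\mathcal{NP}$-hard unless $\rho$ is a quadratic form. For semialgebraic norms and unit weights, polyhedrality remains the dividing line if either the bounds are dropped or costs and bounds are measured by the norm itself.

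**Keywords:** Location problem, 1-median, inverse optimization, complexity dichotomy

## 1 Introduction

Inverse optimization starts from a prescribed solution and looks for the cheapest change of the data which makes it optimal; see the survey of Heuberger [8]. In 2004, Burkard, Pleschiutschnig and Zhang [5] gave $O(n\log n)$ algorithms for inverse 1-median problems with variable weights on trees and in the rectilinear plane. Burkard, Galavii and Gassner [4] treated variable weights under the Euclidean norm.

Variable coordinates were introduced by Baroughi Bonab, Burkard and Alizadeh [1]. For the squared Euclidean distance they obtained an $O(dn)$ algorithm. For the rectilinear norm and the planar Chebyshev norm they proved $\mathcal{NP}$-hardness and gave algorithms with running times $O(dnW)$ and $O(nW^2)$, where $W$ is the total weight. Thus all three cases are easy when the weights are equal. Nguyen, Nguyen-Thu and Hung [10] proved hardness for convex ordered medians with variable coordinates. Recently Tour-Savadkoohi and Fathali [13] proposed an iterative method for the planar problem, and they name [1] as the only earlier paper on the minisum version. As far as we know, the published complexity results for this version concern only the three distances of [1].

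In this paper we classify all even convex semialgebraic distance functions in every fixed dimension. We use both models of [1]: in (P) costs and bounds are given coordinatewise, and in (P$_1$) they are measured by the norm. A distance function is called *split* if it is a quadratic form in some coordinates plus a polyhedral function of the others. In the following summary all functions and norms are semialgebraic.

| Model | Weights | Polynomial | $\mathcal{NP}$-hard |
|---|---|---|---|
| (P) | arbitrary | quadratic forms | all other distance functions |
| (P) | unit | split functions | all other distance functions |
| (P), feasibility only | unit | polyhedral norms | all other norms |
| (P) without bounds | unit | polyhedral norms | all other norms |
| (P$_1$) | unit | polyhedral norms | all other norms |
| (P$_1$) without bounds, $d=2$ | unit | polyhedral norms | all other norms |

In particular, let $d\ge2$ and consider the distances $\|x\|_p^q$ with rational $p,q\ge1$, allowing $p=\infty$. Unless $\mathcal P=\mathcal{NP}$, the three distances chosen in [1] are the only ones for which (P) with unit weights is polynomially solvable.

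Encoding subset sum by a nonconvex continuous problem is a classical idea, see Sahni [12]. The difficulty here is that neither the weights nor the distance function may depend on the instance. The numbers must be carried by gradients on a fixed curve, and these gradients must cancel exactly. We remove the higher order terms of the curve by auxiliary items. Gandikota, Ghazi and Grigorescu [6] used auxiliary numbers in this way for the moment curve. We replace their explicit identities by the inverse function theorem.

Section 2 states the models and the tools. Section 3 treats split functions, and Section 4 develops the reduction. Sections 5 and 6 apply it to (P) and (P$_1$), respectively.

## 2 The inverse 1-median problem with variable coordinates under a general distance function

Throughout, semialgebraic sets and functions are described by polynomials with rational coefficients, and $|\cdot|$ is the Euclidean length.

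**Definition 2.1** *A distance function is a convex semialgebraic function $\rho:\mathbb R^d\to\mathbb R$ with $\rho(0)=0$ and $\rho(-x)=\rho(x)>0$ for $x\ne0$. It is split if the coordinates can be partitioned into possibly empty sets $I$ and $J$ such that*
$$\rho(x)=\rho_1(x_I)+\rho_2(x_J),\tag{1}$$
*where $\rho_1$ is a positive definite quadratic form and $\rho_2$ is polyhedral, i.e., a maximum of finitely many affine functions.*

By convexity, $\rho(x)\to\infty$ as $|x|\to\infty$. Both $d$ and $\rho$ are fixed. An instance contains distinct rational points $P_0=0,P_1,\dots,P_n$ with nonnegative integer weights $w_i$ of sum $W$. Customer $i$ has a region $Q_i$ and a cost function $\kappa_i$, where $Q_0=\{0\}$ and $\kappa_0=0$. The task is
$$\begin{aligned}
\text{minimize}\quad&\sum_{i=0}^n\kappa_i(P_i^*)\\
\text{subject to}\quad&\sum_{i=0}^nw_i\rho(P_i^*)\le\sum_{i=0}^nw_i\rho(P_i^*-P)&&\text{for all }P\in\mathbb R^d,\\
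&P_i^*\in Q_i&&\text{for }i=0,\dots,n.
\end{aligned}$$

In problem **(P)** we have
$$Q_i=\{z:-u_i^-\le z-P_i\le u_i^+\},\qquad
\kappa_i(z)=\sum_{j=1}^d\bigl(c_{ij}^+(z_j-P_{ij})_++c_{ij}^-(P_{ij}-z_j)_+\bigr).$$
In problem **(P$_1$)** the function $\rho$ is a norm, and
$$Q_i=\{z:\rho(z-P_i)\le u_i\},\qquad \kappa_i(z)=c_i\rho(z-P_i).$$
Bounds and cost coefficients are nonnegative rationals. In the *unbounded* versions, $Q_i=\mathbb R^d$ for $i\ge1$.

Hardness refers to deciding whether there is a solution of cost at most a given $B$. We reduce from the $\mathcal{NP}$-complete subset sum problem [7]: given positive integers $a_1,\dots,a_m$ and $a_0\le a_1+\dots+a_m$, does some subset of $a_1,\dots,a_m$ sum to $a_0$?

The sum rule for subdifferentials [11] gives

**Lemma 2.2** *(Optimality criterion) The point $P_0$ is a 1-median of the points $P_i^*$ if and only if there are $g_i\in\partial\rho(P_i^*)$ with $\sum_{i=0}^nw_ig_i=0$.*

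We use the following standard facts.

**(F1)** [11] The map $\partial\rho$ is monotone and locally bounded, and its graph is closed. For almost every $\lambda$, the function $g\mapsto\lambda\cdot g$ has a unique maximizer on a given nonempty compact set.

**(F2)** [2, 3] Sets defined by first-order formulas from semialgebraic sets are semialgebraic. They have finitely many components, and semialgebraic families of nonempty sets have semialgebraic selections. A semialgebraic set without interior lies in the zero set of a nonzero polynomial. A semialgebraic function on an open set is analytic outside such a zero set. In one variable it is piecewise constant or strictly monotone, with finitely many pieces.

**(F3)** [2] Substitute rational numbers for some variables of a *fixed* first-order formula. In time polynomial in their length one can test whether the resulting set is empty and, if it has interior points, find a full-dimensional rational box in it. In particular, numbers defined in this way can be approximated in polynomial time. If a property defined in this way holds for all small $\varepsilon>0$, one can compute a rational $\varepsilon_0>0$ such that it holds on $(0,\varepsilon_0]$.

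By (F2) we can fix a nonzero even polynomial $\pi$ such that $\rho$ is analytic on the open dense set $U=\{x:\pi(x)\ne0\}$. Let $H(x)$ be the Hessian of $\rho$ at $x\in U$. It is positive semidefinite.

A *regular line* is a line $\{a+te_j:t\in\mathbb R\}$ with rational $a\in U$. It has at most $\deg\pi$ points outside $U$. At its other points we write
$$\gamma(t)=\nabla\rho(a+te_j).$$

## 3 The inverse 1-median problem under split distance functions

### 3.1 The case of small weights

Let $\rho$ be as in (1). Then (P) separates into independent problems for the coordinates in $I$ and in $J$. For $I$, Lemma 2.2 says that the weighted sum of the points vanishes. This is the squared Euclidean problem, which is solved in [1] by continuous knapsack problems.

For $J$, write $\rho_2=\max(\ell_1,\dots,\ell_s)$ with affine $\ell_k$. For nonempty $T\subseteq\{1,\dots,s\}$ put
$$C_T=\{z:\ell_k(z)=\rho_2(z)\text{ for all }k\in T\},\qquad F_T=\operatorname{conv}\{\nabla\ell_k:k\in T\}.$$
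If $z\in C_T$, then $F_T\subseteq\partial\rho_2(z)$, with equality when $T$ contains all indices active at $z$.

Hence we must assign a type $T$ to every point, including $P_0$. The cost of type $T$ for point $i$ is the minimum of $\kappa_i$ on $Q_i\cap C_T$, or $\infty$ if this set is empty. The assignment is feasible if and only if $0\in\sum_TW_TF_T$, where $W_T$ is the total weight of type $T$.

As in [1], we use dynamic programming over the customers. It finds a cheapest assignment for each of the at most $(W+1)^{2^s}$ vectors $(W_T)$. The costs and the feasibility tests are linear programs of fixed size over a fixed real number field. The same argument applies without bounds, and to (P$_1$) for a polyhedral norm. Thus we get

**Proposition 3.1** *Problem (P) for a split function, and problem (P$_1$) for a polyhedral semialgebraic norm, can be solved in time polynomial in $W$ and the input length, with or without bounds. For a quadratic form, (P) is polynomially solvable with arbitrary weights.*

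### 3.2 The case of arbitrary weights

If $J\neq\emptyset$, the knapsack argument of [1] carries over. Take a regular line in a direction $e_j$ with $j\in J$. On this line $\rho$ is piecewise linear and has a breakpoint $b$. For some $\delta>0$, the gradient $\gamma$ equals a constant $g^-$ on $(b-\delta,b)$ and a constant $g^+$ on $(b,b+\delta)$, where $g_j^-<g_j^+$. At $b$ the vector $g^+$ is a subgradient, and no subgradient has a larger $j$th coordinate.

Place customers of weights $a_1,\dots,a_m$ at distinct rational positions $s_i\in(b-\delta,b)$. They may only move to the right, up to a rational point in $(b,b+\delta)$. Choose their cost coefficients so that
$$a_i\le c_i(b-s_i)\le a_i+\frac1{2m}.$$
Since $\rho$ is even, we can add two immobile customers with gradients $-g^+$ and $-g^-$ and weights $a_0$ and $\sum_{i\ge1}a_i-a_0$, respectively. Put $w_0=0$.

Moving a subset of weight $a_0$ to $b$ is feasible and costs at most $a_0+\frac12$. Conversely, the $j$th coordinate in Lemma 2.2 shows that in any solution the customers reaching $b$ have weight at least $a_0$. Their weight is at most the cost, so it equals $a_0$ if the cost is at most $a_0+\frac12$. We conclude:

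**Proposition 3.2** *If $\rho$ is split but not a quadratic form, then (P) is $\mathcal{NP}$-hard.*

## 4 A reduction for the inverse 1-median problem with unit weights

### 4.1 Switches

For $\lambda\in\mathbb R^d$ put
$$\varphi(z)=\max\{\lambda\cdot g:g\in\partial\rho(z)\}.$$
This function is upper semicontinuous. We call $z$ *good* if the maximizer is unique, and we denote it by $g(z)$. All points of $U$ are good.

We call $\lambda$ *admissible* if it is rational, the origin is good, and the homogeneous part of $\pi$ of highest degree does not vanish at $\lambda$. By (F1) and (F2), all rational vectors in an open dense set are admissible. We may also require that finitely many given algebraic points are good. For the rest of this section we fix an admissible $\lambda$.

**Definition 4.1** *Consider a customer with real data, a good position $x$, a region $S$ and a cost function $\kappa$ of the following form.*

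- *For (P), $S$ is an axis-parallel segment starting at $x$, and $\kappa(z)=c|z-x|$ with $c\ge0$.*
- *For (P$_1$), $S$ is a $\rho$-ball with center $x$, and $\kappa(z)=c\rho(z-x)$ with $c\ge0$.*
- *For the unbounded versions, $S$ is an axis-parallel half-line starting at $x$ or $\mathbb R^d$, respectively, and $c>0$.*

*The customer is a switch with target $y\in S$ if $y$ is good and*
$$\kappa(z)\ge\lambda\cdot(g-g(x))\qquad\text{for all }z\in S,\ g\in\partial\rho(z),\tag{2}$$
*where equality holds for $(z,g)=(y,g(y))$ and is possible only if $g\in\{g(x),g(y)\}$. Its jump is $g(y)-g(x)$. The switch is free if $c=0$.*

So if subgradients are rewarded at the price $\lambda$, a switch has exactly the choices $g(x)$ and $g(y)$. We shall show that infinitely many different jumps imply $\mathcal{NP}$-hardness.

First we prepare the correction of rounding errors. Let $V$ be the sum of the column spaces of all $H(z)$, $z\in U$. On each component of $U$ the gradient is constant modulo $V$.

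Let $z$ be good. Then $z+\tau\lambda\in U$ for all small $\tau>0$, and monotonicity gives $\lambda\cdot\nabla\rho(z+\tau\lambda)\ge\varphi(z)$. Every limit point of these gradients as $\tau\downarrow0$ lies in $\partial\rho(z)$, so they converge to $g(z)$. Since $\rho$ is even, we obtain

**Observation 4.2** *If $z$ is good, $h=\pm g(z)$ and $\varepsilon>0$, then the set*
$$Z(h,\varepsilon)=\{z'\in U:\ \nabla\rho(z')-h\in V,\ |\nabla\rho(z')-h|<\varepsilon\}$$
*is open and nonempty.*

Next fix distinct nonzero rational points $z_1,\dots,z_e\in U$ whose Hessians have column spaces spanning $V$. Near $(z_1,\dots,z_e)$ the map
$$(z_1',\dots,z_e')\mapsto\sum_l\bigl(\nabla\rho(z_l')-\nabla\rho(z_l)\bigr)$$
takes values in $V$, and its derivative is onto $V$. Hence we have

**Observation 4.3** *The sum of the gradients at $z_1,\dots,z_e$ can be changed by any sufficiently short vector $v\in V$, using moves of length $O(|v|)$.*

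### 4.2 Subset sums on a curve

Let $D\subseteq\mathbb R^d$ be a fixed infinite semialgebraic set. We encode subset sum by vectors of $D$ and their negatives.

By (F2) there is an analytic semialgebraic curve $\Delta:(-1,1)\to D$ with $v=\Delta'(0)\ne0$. Let $E$ be the span of all its derivatives $\Delta'(\sigma)$. Choose rationals $\tau_1,\dots,\tau_r$ such that the vectors $\Delta'(\tau_l)$ form a basis of $E$. Then
$$(\varepsilon_1,\dots,\varepsilon_r)\mapsto\sum_{l=1}^r\bigl(\Delta(\tau_l+\varepsilon_l)-\Delta(\tau_l)\bigr)$$
is a local diffeomorphism to $E$ at the origin. The vector $\sigma v-\Delta(\sigma)+\Delta(0)$ lies in $E$ and has length $O(\sigma^2)$. Therefore there are semialgebraic functions $\varepsilon_l(\sigma)=O(\sigma^2)$, $l=1,\dots,r$, such that for small $|\sigma|$
$$\sum_{l=0}^r\bigl(\Delta(\tau_l+\varepsilon_l(\sigma))-\Delta(\tau_l)\bigr)=\sigma v,\tag{3}$$
where $\tau_0=0$ and $\varepsilon_0(\sigma)=\sigma$. We call the list of the $2r+2$ signed vectors in (3) the *block* of $\sigma$.

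Given a subset sum instance, put $A=a_0+\dots+a_m$ and let $\delta>0$ be small. Let the list $\mathcal A$ consist of the blocks of $\delta a_1,\dots,\delta a_m$, and let $\mathcal B$ be the block of $-\delta a_0$. A *selection* consists of some entries of $\mathcal A$ and all entries of $\mathcal B$. By (3), a yes-instance has a selection with sum zero.

For an arbitrary selection, let $T$ be the set of those $i\ge1$ whose entry $\Delta(\delta a_i)$ is chosen. The sum of the selection has the form
$$\omega+\delta\Bigl(\sum_{i\in T}a_i-a_0\Bigr)v+\xi,\qquad\omega=\sum_{l=0}^rn_l\Delta(\tau_l).\tag{4}$$
Here the $n_l$ are integers with $|n_l|\le m$, and $|\xi|\le C\delta^2A^2$ for a constant $C$.

There are only polynomially many vectors $\omega$. By (F3) we can compute a positive lower bound $\beta$ for the lengths of the nonzero ones. Choose a rational $\delta$ of polynomial length such that (3) and the error bound apply for $|\sigma|\le\delta A$, and
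$$C\delta A^2\le|v|/2,\qquad 2\delta A|v|\le\beta.$$
If $\omega\ne0$, then (4) has length at least $\beta-\delta A|v|-\delta|v|/2\ge\delta|v|/2$. If $\omega=0$ and we have a no-instance, it has length at least $\delta|v|-\delta|v|/2$. This proves

**Lemma 4.4** *From a subset sum instance one can compute in polynomial time a rational $\eta>0$ and lists $\mathcal A,\mathcal B$ of signed vectors of $D$ with the following properties. For a yes-instance some selection has sum zero. For a no-instance the sum of every selection has length at least $\eta$. Each vector is given as the value of one of finitely many fixed semialgebraic maps at a rational argument.*

### 4.3 The construction

Consider one of the versions in Definition 4.1, and assume that the set $D$ of its jumps is infinite. In the *free case*, $D$ is the set of jumps of free switches. By (F2), $D$ is semialgebraic, and we can assign to every $\Delta\in D$ a switch with this jump by a semialgebraic map.

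Apply Lemma 4.4. We introduce customers $k$ of weight one, each with a set $G_k$ of intended subgradients and a base vector $h_k\in G_k$. Except for switches, $G_k=\{h_k\}$. Below, $x$ and $y$ belong to the switch assigned to the list entry in question.

- The supplier has $h_0=g(0)$.
- Each entry of $\mathcal A$ gets its *switch*, with $h_k=g(x)$ and $G_k=\{g(x),g(y)\}$.
- At each $z_l$ there is an *absorber* with $h_k=\nabla\rho(z_l)$.
- There are *anchors*, whose positions are chosen later, with the following base vectors:
  - $-g(0)$ and $-\nabla\rho(z_1),\dots,-\nabla\rho(z_e)$;
  - $-g(x)$ for each entry $+\Delta$ of $\mathcal A$, and $-g(y)$ for each entry $-\Delta$ of $\mathcal A$;
  - both $\pm g(y)$ and $\mp g(x)$ for each entry $\pm\Delta$ of $\mathcal B$.

The sums $\sum_kg_k$ with $g_k\in G_k$ are exactly the sums of the selections. All bounds and cost coefficients not specified so far are initially zero.

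Let $N$ be the number of customers, including the supplier. Put
$$B_0=-\lambda\cdot\sum_kh_k,$$
and choose a rational $M\ge|B_0|+1$. In the unbounded case we temporarily cut the region of each switch to a segment or ball which contains $y$ and whose length or radius $u$ satisfies $cu>M$.

Define the reduced cost
$$R_k(z,g)=\kappa_k(z)-\lambda\cdot(g-h_k)\qquad(z\in Q_k,\ g\in\partial\rho(z)).$$
For the supplier, the switches and the absorbers it is nonnegative and vanishes only if $g\in G_k$. The pairs $(z,g)$ form a compact set by (F1). So there is a rational $\theta\in(0,1)$ such that each of these customers satisfies, for all its pairs,
$$R_k(z,g)>-\frac{\theta}{4N},\qquad\text{and}\qquad R_k(z,g)>\theta\ \text{ if }\ \operatorname{dist}(g,G_k)\ge\frac\eta N.\tag{5}$$

Condition (5) survives any increase of cost coefficients. It also survives all sufficiently small changes of the position, bounds and coefficients, with $h_k$ and $G_k$ kept fixed. Otherwise a sequence of violating pairs would, by (F1), accumulate at a pair violating (5) for the original data. Together with Observations 4.2 and 4.3, this shows that all choices in Algorithm 1 are possible.

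---

**Algorithm 1** Constructs a rational instance with unit weights.

1. Increase all bounds of the switches and absorbers by a rational $\zeta>0$ which preserves (5). In the unbounded case, raise each of their zero cost coefficients to $M/\zeta$.
2. For each switch, replace the position, the coefficient $c$ (unless it is zero) and the corresponding bound by nearby rationals. Preserve (5), keep $x$ and $y$ in the region, and increase their costs by at most $\theta/(8N)$. In the unbounded case also preserve $cu>M$.
3. Choose a positive rational $\varepsilon<\eta/N$ with $|\lambda|\varepsilon<\theta/(4N)$. Take it so small that the absorbers can produce every change in $V$ of length at most $N\varepsilon$, within their bounds and at total cost at most $\theta/8$.
4. Place each anchor at a rational point of $Z(h_k,\varepsilon)$. Then it satisfies (5). In the unbounded case, apply Step 1 to the anchors with a new value of $\zeta$.
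5. Choose a rational $B$ between $B_0+\theta/4$ and $B_0+3\theta/4$.

---

The positions in Steps 2 and 4 range over open sets, so all points can be made distinct. Each requirement concerns one customer, or the constantly many absorbers. It is therefore a fixed formula with a bounded number of rational parameters. The choices are made in a constant number of rounds, and $B_0$ is approximated term by term. By (F3) the construction takes polynomial time.

*Yes-instances.* Choose $g_k\in G_k$ with sum zero, and move each switch to $x$ or $y$ accordingly. With the original real data this costs
$$\sum_k\lambda\cdot(g_k-h_k)=B_0,$$
so it now costs at most $B_0+\theta/8$. The actual gradients of the anchors leave an error in $V$ of length at most $N\varepsilon$. The absorbers cancel it exactly. By Lemma 2.2 we have a solution of cost at most $B_0+\theta/4\le B$.

*No-instances.* Take any solution, with subgradients $g_k$ of sum zero. By Lemma 4.4, some $k$ has $\operatorname{dist}(g_k,G_k)\ge\eta/N$. Hence (5) gives
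$$\sum_k\kappa_k(P_k^*)-B_0=\sum_kR_k(P_k^*,g_k)>\frac{3\theta}4,\tag{6}$$
and the cost exceeds $B$.

In the unbounded case, each bound times its cost coefficient is at least $M>B$. Deleting the bounds therefore creates no new solution of cost at most $B$.

In the free case all costs are zero. Moreover $B_0=0$, because $\sum_kh_k$ is a signed sum of jumps, each orthogonal to $\lambda$ by (2). Then (6) is impossible, so a no-instance has no solution at all. Thus we have proved

**Proposition 4.5** *If, for some admissible $\lambda$, the switches of a version of the problem have infinitely many jumps, then this version is $\mathcal{NP}$-hard with unit weights. If the free switches have infinitely many jumps, then deciding feasibility is already $\mathcal{NP}$-hard.*

## 5 The inverse 1-median problem under the remaining distance functions

Whenever we work on a regular line, we choose an admissible $\lambda$ for which all points of the line are good. Such vectors are dense. We regard $\varphi$ and $g(\cdot)$ as functions of the parameter $t$.

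### 5.1 The general case

Suppose that on $(s,t)$ the graph of $\varphi$ lies strictly below the chord joining its values at $s$ and $t$. Let a customer start at an end point with the smaller value of $\varphi$, and let $c$ be the absolute slope of the chord. Then (2) holds, and $[s,t]$ is a switch with jump $\pm(g(t)-g(s))$.

Now assume that on some regular line $\gamma$ is neither locally constant nor the restriction of a single affine map. We find infinitely many jumps.

*Case 1: $\gamma''(t_0)\ne0$ for some $t_0$.* Choose $\lambda$ with $\lambda\cdot\gamma''(t_0)>0$. Then $\varphi$ is strictly convex near $t_0$. Every short segment $[t_0,t]$ is a switch, and $\gamma(t)-\gamma(t_0)$ takes infinitely many values.

*Case 2: $\gamma$ is piecewise affine.* Then two different affine maps, not both constant, meet at some $b$. Orient the line so that the left one is not constant. If $\gamma(b-)\ne\gamma(b+)$, choose $\lambda$ with $\lambda\cdot\gamma(b-)<\lambda\cdot\gamma(b+)$. Otherwise choose it with $\lambda\cdot\gamma'(b-)<\lambda\cdot\gamma'(b+)$.

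We have $\varphi(b)\ge\varphi(b\pm)$. If $\varphi(b)>\varphi(b-)$, then $[s,b]$ is a switch for all $s<b$ near $b$. If not, we must have made the second choice of $\lambda$, and $\varphi$ is continuous with a convex kink at $b$. Then $[s,t]$ is a switch for all $s<b<t$ near $b$. In both situations, varying $s$ gives infinitely many jumps.

Proposition 4.5 now yields

**Lemma 5.1** *Problem (P) is $\mathcal{NP}$-hard with unit weights unless, on every regular line, $\gamma$ is locally constant or the restriction of an affine map.*

Assume next that every regular line has one of these two properties. We show that $\rho$ is split.

On a regular line, $\rho$ is then piecewise linear with at most $\deg\pi$ breakpoints, or it is a polynomial of degree at most two. Both classes are closed under pointwise limits. For the first class this follows by passing to a subsequence along which the breakpoints converge in $[-\infty,\infty]$. No restriction of $\rho$ to a line belongs to both classes, since $\rho$ tends to infinity in both directions.

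Regular lines are dense among the lines of direction $e_j$. Hence the two classes partition this connected family into two closed sets, and all its lines belong to the same class. Let $I$ be the set of quadratic directions and $J$ the set of piecewise linear directions.

For $j\in J$ we have $H_{jj}=0$ on $U$. By semidefiniteness the whole $j$th row of $H$ vanishes there. For $i\in I$ the function
$$\partial_i\rho(x)=\tfrac12\bigl(\rho(x+e_i)-\rho(x-e_i)\bigr)$$
is continuous on $\mathbb R^d$. It is constant on regular lines of direction $e_j$, $j\in J$, and by density on all lines of this direction. So it does not depend on $x_J$. This gives (1) with $\rho_1(x_I)=\rho(x_I,0)$ and $\rho_2(x_J)=\rho(0,x_J)$.

The function $x\mapsto\rho_2(x_J)$ is affine on each of the finitely many components of the dense set $U$. Being convex, it is the maximum of these affine functions.

The function $\rho_1$ is quadratic in each variable separately, so it is a polynomial by interpolation. On regular lines of direction $e_i$, $i\in I$, the map $\gamma$ is affine. Thus $\nabla\partial_i^2\rho=0$ at all rational points of $U$, and the Hessian of $\rho_1$ has a constant diagonal. By semidefiniteness its other entries are bounded polynomials, hence constants. Since $\rho_1$ is even, zero at the origin and positive elsewhere, it is a positive definite quadratic form.

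Combining this with Lemma 5.1 and Section 3, we obtain the main result.

**Theorem 5.2** *Fix $d\ge1$ and a distance function $\rho$ on $\mathbb R^d$.*

*i) If $\rho$ is split, then (P) can be solved in time polynomial in $W$ and the input length. Otherwise (P) is $\mathcal{NP}$-hard even with unit weights.*

*ii) With arbitrary weights, (P) is polynomially solvable if $\rho$ is a quadratic form, and $\mathcal{NP}$-hard otherwise.*

If a split function is homogeneous of degree $q$, then $I\ne\emptyset$ forces $q=2$, and $J\ne\emptyset$ forces $q=1$. Therefore we get

**Corollary 5.3** *Let $d\ge2$ and $\rho=\|\cdot\|_p^q$, where $q\ge1$ is rational and $p\ge1$ is rational or infinite. With unit weights, (P) is polynomially solvable for $(p,q)\in\{(1,1),(2,2),(\infty,1)\}$ and $\mathcal{NP}$-hard for every other pair.*

### 5.2 The feasibility problem

Let $\rho$ be a norm which is not polyhedral. By the argument used for $\rho_2$, the Hessian does not vanish throughout $U$. So $H_{jj}(a)>0$ for some $j$ and some rational $a\in U$.

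Homogeneity gives $H(x)x=0$. On the line $a+te_j$ this means $\gamma'(t)\cdot(a+te_j)=0$. Differentiating, we find
$$\gamma'(0)\ne0,\qquad\gamma'(0)\cdot a=0,\qquad\gamma''(0)\cdot a=-H_{jj}(a)\ne0.\tag{7}$$
Thus $\gamma'(0)$ and $\gamma''(0)$ are linearly independent.

Choose $\lambda$ close to a vector $\lambda^0$ with $\lambda^0\cdot\gamma'(0)=0$ and $\lambda^0\cdot\gamma''(0)>0$. On a small interval around $0$, the curve $\gamma$ is injective and $\varphi$ is strictly convex with an interior minimum. Each pair $s<t$ in this interval with $\varphi(s)=\varphi(t)$ gives a free switch. The jumps are nonzero and tend to zero as $s$ and $t$ approach the minimizer, so there are infinitely many. Hence we get

**Theorem 5.4** *For every semialgebraic norm which is not polyhedral, it is $\mathcal{NP}$-hard to decide whether an instance of (P) with unit weights has a feasible solution.*

### 5.3 The unbounded case

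Assume that $\rho(x)=o(|x|^2)$ as $|x|\to\infty$, and that $\nabla H_{jj}\ne0$ somewhere on $U$ for some $j$. Then some regular line has a point at which $\gamma'\ne0$ and $\gamma''\ne0$. We can choose $\lambda$ and the orientation so that $\varphi'>0$ and $\varphi''>0$ on an interval $[t_0,b]$.

A subgradient at $z\ne0$ has length at most $\max\{\rho(x):|x|\le2|z|\}/|z|$. Hence $\varphi(t)=o(t)$. For $s\in(t_0,b)$ the maximum
$$c(s)=\max_{t\ge b}\frac{\varphi(t)-\varphi(s)}{t-s}$$
therefore exists and is positive. By strict convexity, the graph of $\varphi$ on $(s,b)$ lies strictly below the line of slope $c(s)$ through $(s,\varphi(s))$. This gives (2) on the half-line $[s,\infty)$. It also shows that $c(s)$ is strictly increasing.

The maximizers above are exactly the maximizers of $\varphi(t)-c(s)t$ on $[b,\infty)$. The function $c\mapsto\max_{t\ge b}(\varphi(t)-ct)$ is convex for $c>0$, and every maximizer $t$ gives it the subgradient $-t$. So for all but countably many $s$ there is a unique maximizer $t(s)$, and we have a switch.

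Let $s<s'$ be two such values, with targets $t$ and $t'$. Then
$$c(s)(t-t')\le\varphi(t)-\varphi(t')\le c(s')(t-t').$$
Hence $t\ge t'$ and $\varphi(t)\ge\varphi(t')$. The scalar product of $\lambda$ with the jump is $\varphi(t(s))-\varphi(s)$, which is thus strictly decreasing in $s$. Proposition 4.5 and (7) give

**Theorem 5.5** *Let $\rho$ be a distance function with $\rho(x)=o(|x|^2)$ at infinity, and suppose that some $H_{jj}$ is not locally constant on $U$. Then the unbounded problem (P) is $\mathcal{NP}$-hard with unit weights. This applies to every semialgebraic norm which is not polyhedral.*

For functions other than norms, the bounds can matter. Consider Huber's function [9] on the line, whose derivative is $\psi(x)=\max(-1,\min(1,x))$. It is not split. Take unit weights and no bounds, and suppose by symmetry that $\sum_i\psi(P_i)$ has to be increased.

A customer in $[-1,1)$ increases this sum at linear cost. A customer to the left of $-1$ first pays a fixed charge and can then contribute up to $2$ at linear cost. Once it is decided who pays a charge, a continuous knapsack problem remains. So in some optimal solution all paying customers, with at most one exception, contribute exactly $2$.

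We enumerate the exception and the number $k$ of the other paying customers. We then take the $k$ remaining customers left of $-1$ which are cheapest to move to $1$, and solve the remaining continuous knapsack problem. Thus we get

**Proposition 5.6** *For Huber's function on the line and unit weights, (P) is $\mathcal{NP}$-hard with bounds and polynomially solvable without bounds.*

## 6 The inverse 1-median problem with costs measured by the norm

In (P$_1$) a moving customer cannot be confined to a line, so different switches are needed. Throughout this section $\rho$ is a semialgebraic norm which is not polyhedral, and $\rho^\circ$ is its dual norm.

### 6.1 The general case

For $x\in U$ we have $\nabla\varphi(x)=H(x)\lambda$. Let $\Omega$ be the set of pairs $(x,\lambda)$, $x\in U$, such that every maximizer $h$ of $\nabla\varphi(x)\cdot h$ on the unit ball satisfies
$$h^T\nabla^2\varphi(x)h>0.$$
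By compactness of the ball, $\Omega$ is open.

To see that it is nonempty, take any $x\in U$ with $H(x)\ne0$ and any $v$ with $H(x)v\ne0$. Put $\lambda=-x+\varepsilon v$ with $\varepsilon>0$. Since $H$ is homogeneous of degree $-1$,
$$\nabla\varphi(x)=\varepsilon H(x)v,\qquad\nabla^2\varphi(x)=H(x)+O(\varepsilon).$$
The maximizers $h$ form a compact set independent of $\varepsilon$. Each satisfies $v^TH(x)h>0$, and hence $h^TH(x)h>0$. So $(x,\lambda)\in\Omega$ for small $\varepsilon$.

Now define
$$\mu(u)=\max\{\lambda\cdot g:\ g\in\partial\rho(z),\ \rho(z-x)\le u\}.$$
By (F1), the triples $(x,\lambda,u)$ with more than one maximizing $g$ form a null set. By (F2) they lie in the zero set of a nonzero polynomial. We can therefore fix $(x,\lambda)\in\Omega$ such that $\lambda$ is admissible and the maximizing $g$ is unique for all but finitely many $u$.

Put $\alpha=\rho^\circ(\nabla\varphi(x))$ and $f(u)=(\mu(u)-\mu(0))/u$. Taylor's formula and the definition of $\Omega$ give
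$$\lim_{u\downarrow0}f(u)=\alpha,\qquad f(u)>\alpha\ \text{ for small }u>0.\tag{8}$$
By (F2), $f$ is strictly increasing on some interval $(0,u_0)$. We take $u_0$ so small that the ball of radius $u_0$ around $x$ lies in $U$.

Let $u<u_0$ have a unique maximizing $g$, and put $c=f(u)$. Then $\mu(r)-\mu(0)<cr$ for $0<r<u$, with equality for $r=u$. So the ball of radius $u$ is a switch, whose target is any point at which $\mu(u)$ is attained. The scalar product of $\lambda$ with its jump is $uf(u)$, which takes infinitely many values. Thus we get

**Theorem 6.1** *For every semialgebraic norm which is not polyhedral, (P$_1$) is $\mathcal{NP}$-hard with unit weights.*

### 6.2 The unbounded case

Assume in addition that $H$ has rank $d-1$ somewhere. Restrict $\Omega$ to the points $x$ with this rank. It remains open and nonempty. Put
$$c(x)=\sup\Bigl\{\lambda\cdot\frac{g-\nabla\rho(x)}{\rho(z-x)}:\ z\ne x,\ g\in\partial\rho(z)\Bigr\}.\tag{9}$$
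The quotient vectors in (9) form a bounded set. For $(x,\lambda)\in\Omega$, (8) gives $c(x)>\alpha\ge0$. The expression in (9) has upper limit $\alpha$ as $z\to x$ and tends to zero as $|z|\to\infty$. So the supremum is attained.

By (F1) and (F2), we can fix an admissible $\lambda$ and an open rational box $X$ such that for all $x\in X$ we have $(x,\lambda)\in\Omega$, the maximizing quotient vector is unique, and $c$ is differentiable at $x$.

Let $(y,g)$ attain (9) for $x\in X$, and put $u=\rho(y-x)$. Near $x$ we have
$$\varphi(x')+c(x')\rho(y-x')\ge\varphi(y),$$
with equality at $x'=x$. Taking directional derivatives gives $\nabla\varphi(x)+u\nabla c(x)\in c(x)\,\partial\rho(y-x)$. Therefore
$$\rho^\circ\bigl(\nabla\varphi(x)+u\nabla c(x)\bigr)=c(x).$$
The left side is convex in $u$ and smaller than $c(x)$ at $u=0$. So this equation determines $u>0$, and the unique quotient vector then determines $g$. Hence $y$ is good, and we have a switch with region $\mathbb R^d$ and a nonzero jump.

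Suppose these switches had only finitely many jumps. Then the jump would be a constant $\Delta\ne0$ on a nonempty open set $X'\subseteq X$. Let $x\in X'$ have target $y$. For every $x'\in X'$ the vector $\nabla\rho(x')+\Delta$ is a subgradient of the norm at some point. Thus
$$y\cdot(\nabla\rho(x')+\Delta)\le\rho(y),$$
with equality at $x'=x$. Differentiation gives $H(x)y=0$, so $y$ is a multiple of $x$ by the rank assumption.

It follows that $g(y)$ is $\nabla\rho(x)$, $-\nabla\rho(x)$ or $g(0)$. The first possibility is excluded by $\Delta\ne0$. So $\nabla\rho$ takes only the values $-\Delta/2$ and $g(0)-\Delta$ on $X'$, which contradicts $H\ne0$. By Proposition 4.5 we conclude:

**Theorem 6.2** *Let $d\ge2$, and let $\rho$ be a semialgebraic norm whose Hessian has rank $d-1$ at some point of $U$. Then the unbounded problem (P$_1$) is $\mathcal{NP}$-hard with unit weights. This covers every planar semialgebraic norm which is not polyhedral, and every $\ell_p$-norm with rational $1<p<\infty$.*

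## 7 Conclusions

We have classified problem (P) for all even convex semialgebraic distance functions in fixed dimension. Unless $\mathcal P=\mathcal{NP}$, the polynomial solvability with arbitrary weights found in [1] extends exactly to quadratic forms, and solvability in time polynomial in $W$ and the input length extends exactly to split functions. In model (P$_1$) the latter extends, among semialgebraic norms, exactly to the polyhedral ones.

Our reductions use numbers with polynomially many bits, so they do not prove strong $\mathcal{NP}$-hardness. Without bounds, our unit weight classification is complete only for semialgebraic norms in (P) and for planar semialgebraic norms in (P$_1$). Huber's function shows that a full classification without bounds must contain further tractable cases.
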